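# Differentially Private Projection of Numeric Data: Construction and Near-Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy histogram of high-dimensional data becomes useful only after the data has been projected onto a few predictors. For prediction, the projection should retain what the predictors say about the label. We study how accurately such a projection can be chosen, with and without differential privacy.

The data consists of $n$ independent, identically distributed records with $d$ predictors in $[0,1]$ and a bounded label. The conditional mean of the label is a $\beta$-Hölder function of $k<d$ predictors, where $k$ and $\beta$ are fixed. Nothing is assumed about the distribution of the predictors. The loss of a projection is the increase it causes in the best attainable squared prediction error. For $\epsilon\le1$, we show that the minimax loss of $\epsilon$-differentially private selection of $k$ predictors, at constant confidence, is
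$$\min\Big\{1,\ n^{-2\beta/k}+\Big(\frac{\sqrt{\log d}}{n}\Big)^{4\beta/(4\beta+k)}+\frac{\log d}{n\epsilon}\Big\}$$
within a factor $O(\log^2n)$. For fixed $d$ and $\epsilon$, this is polynomially smaller than the minimax error of estimating the conditional mean. The exponent changes form at $k=4\beta$, and the exponent of the privacy term depends on neither $k$ nor $\beta$.

## 1 Introduction

Publishing a noisy histogram lets many analyses share one privacy budget, but the noise swamps the counts unless the histogram has few cells. Vinterbo [23] therefore proposed to spend part of the budget on selecting $k$ predictors that preserve the conditional frequencies of the label, and the rest on a histogram of those predictors. Numeric predictors are first discretized with a bandwidth taken from Lei [12]. The selection criterion, called discernibility, counts the pairs of differently labelled records that the chosen predictors tell apart.

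The guarantee in [23] concerns this count, and maximizing the count need not preserve the conditional distribution. Let $X_1\in\{0,1\}$ equal 1 with probability $1/10$, let $X_2$ be an independent fair bit, and let $Y\in\{-1,1\}$ have conditional mean $X_1$. Among differently labelled pairs, $X_1$ discerns a fraction $2/11$, while the useless $X_2$ discerns a fraction $1/2$. This leaves open the question behind the method: how much predictive information must a privately chosen projection lose?

We answer it, up to logarithmic factors, for a bounded label whose conditional mean is a $\beta$-Hölder function of $k$ predictors, with $k$ and $\beta$ fixed. The distribution of the predictors, called the *design*, is arbitrary and unknown. Predictors may be dependent, have repeated values, or lie on a lower-dimensional set. The noise variance may depend on them in any way.

One could fit a model on every set of $k$ predictors and keep the set whose model predicts best. The guarantee this gives is the error of estimating the conditional mean, which is of order $n^{-2\beta/(2\beta+k)}$ even without privacy [21,25]. Selection turns out to be polynomially easier. For fixed $d$ and $\epsilon$, its exponent is
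$$\frac{4\beta}{4\beta+k}\quad\text{if }k\le4\beta,\qquad\qquad\frac{2\beta}{k}\quad\text{if }k\ge4\beta .$$
For a Lipschitz function of four predictors, selection has loss of order $n^{-1/2}$, whereas estimation has squared error of order $n^{-1/3}$.

To prove this we *a.* construct, for every finite point set, a positive semidefinite matrix with unit diagonal that nearly annihilates all smooth functions, *b.* turn its quadratic form into a selection score of sensitivity $O(\log n)$, and *c.* prove lower bounds for all three terms of the rate. The main step in *c.* shows that a diffuse design on which a predictor matters can be imitated by atomic designs on which it does not.

**Other Related Work.** Su et al. [22] and Asiaee et al. [2] develop further private releases aimed at prediction, and Gu and Cai [9] study private support recovery in linear models. Beretta et al. [4] determine the non-private sample complexity of distribution-free selection for Boolean predictors and noiseless labels.

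The closest statistical result is that of Comminges and Dalalyan [6]. They obtain separation rates corresponding to our second term and to $(\log d)/n$, for first-order smoothness in Gaussian white noise. Their regression results assume a known design density. The exponent $4\beta/(4\beta+k)$ comes from nonparametric testing [10]. Lundborg et al. [15] attain it for testing the significance of variables under regularity conditions on the design. Our results show that, for selection under an arbitrary design, this exponent is attainable exactly when $k\le4\beta$.

Nearest neighbor statistics have been used to estimate residual variance and to select variables [3,7,13]. Estimators of this kind already account for our non-private upper bound when $\beta\le1$, $k\ge4\beta$ and $d$ is fixed. Our construction also covers higher smoothness, losses below $n^{-1/2}$, and privacy. The rate $n^{-2\beta/k}$ is known for variance estimation on a fixed grid [5], but random designs can allow faster rates [17,20], so the grid argument gives no lower bound here.

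Several of our tools have precedents. Correcting the diagonal of a quadratic form is standard under heteroscedasticity [11]. Our weight reduction is modelled on Carathéodory recombination [14]. The lower bounds use moment matching for Poisson mixtures as in Wu and Yang [24], and the private Assouad method [1]. Making one variable a function of another on a finite sample is also the idea behind the impossibility theorem of Shah and Peters [19].

## 2 Methods

A record is a pair $(X,Y)\in[0,1]^d\times[-1,1]$, and a data set is a sequence of $n\ge3$ records. Two data sets are *neighbors* if they differ in one record.

**Definition 1 ([8]).** *A randomized algorithm is $(\epsilon,\delta)$-differentially private if, for all neighbors, the probability of any set of outputs on the first is at most $e^\epsilon$ times its probability on the second, plus $\delta$. When $\delta=0$ it is $\epsilon$-differentially private.*

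Privacy is required on all data sets. Accuracy is measured on independent records from a common distribution. Write $[d]=\{1,\dots,d\}$, and for $S\subseteq[d]$ let $X_S$ be the projection of $X$ onto $S$. Put $f=E[Y\mid X]$ and $f_S=E[Y\mid X_S]$. The *loss* of $S$ is
$$\Delta(S)=E(f-f_S)^2=E(Y-f_S)^2-E(Y-f)^2. \tag{1}$$
For a binary label, $\Delta(S)=0$ exactly when $S$ preserves the conditional distribution of the label.

Let $\beta>0$ and $b=\lceil\beta\rceil-1$. The Hölder class $\mathcal H(\beta,k)$ consists of the functions on $[0,1]^k$ whose partial derivatives of orders $0,\dots,b$ are bounded by 1, and whose partial derivatives $D$ of order $b$ satisfy $|D(z)-D(z')|\le\|z-z'\|_\infty^{\beta-b}$. The class $\mathcal P(\beta,k)$ consists of all distributions with $f=g(X_T)$ for some $k$-set $T$ and some $g\in\mathcal H(\beta,k)$.

**Definition 2.** *An algorithm that returns a set $\hat S$ of at most $k$ predictors* achieves loss $\alpha$ *on a class if $P(\Delta(\hat S)>\alpha)\le1/4$ for every distribution in the class.*

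Throughout, $d>k\ge1$ and $L=\ln d$. The positive constants $c$ and $C$ may change between occurrences. They depend only on $k$, $\beta$ and the polynomial degree $p$ used below. All proofs are in Appendix A.

### 2.1 Residuals with Equal Weights

Fix an integer $p\ge0$ and let $m=\binom{k+p}{k}$. By a *polynomial* we mean in this section one of degree at most $p$. Fix a set $S$ with $1\le|S|\le k$ and an integer $J\ge0$ with $N=2^{J|S|}\le n$. Let $z_i$ be the projection of the $i$th record onto $S$.

For $j=0,\dots,J$, partition $[0,1]^{|S|}$ into nested dyadic cubes of side $2^{-j}$. The $N$ cubes of level $J$ are the *leaves*, and the cube of level 0 is the *root*. We write $i\in Q$ when $z_i\in Q$. For a leaf $Q$, let $\Pi_Q$ be the orthogonal projection onto the space of vectors $(P(z_i))_{i\in Q}$ with $P$ a polynomial. Let $\Pi$ be the $n\times n$ block diagonal matrix with blocks $\Pi_Q$.

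The residual sum of squares of a piecewise polynomial fit counts the noise variance of record $i$ with weight $1-\Pi_{ii}$. The missing weights can total order $N$, and they depend on $S$. They therefore bias any comparison of two sets. Algorithm 1 restores them using contrasts that vanish on polynomials. Whatever cannot be restored inside a cube is passed to its parent.

**Algorithm 1.** Construction of the contrasts.

1. Set $w_i\leftarrow\Pi_{ii}$ for all $i$, and give every cube $Q$ an empty list $U_Q$.
2. Visit the cubes from level $J$ to level 0. While more than $m$ records in the current cube $Q$ have positive weight:
   - Take the $m+1$ such records of smallest index.
   - Pick $u\ne0$, supported on these records, with $\sum_iu_iP(z_i)=0$ for all polynomials $P$. Use a fixed rule that depends only on their points.
   - Scale $u$ so that the largest of the $m+1$ ratios $u_i^2/w_i$ equals 1.
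   - Append $u$ to $U_Q$, and set $w_i\leftarrow w_i-u_i^2$ for all $i$.
3. For each $i$ with $w_i>0$, append $\sqrt{w_i}\,e_i$ to the list of the root, where $e_i$ is the $i$th unit vector.

The vector $u$ exists because the polynomials form a space of dimension at most $m$. Each iteration sets a weight to zero, so there are at most $n$ iterations. Define
$$G=I-\Pi+\sum_Q\sum_{u\in U_Q}uu^{\top}. \tag{2}$$
We identify a function with the vector of its values on the records.

**Lemma 1.** *For arbitrary points $z_1,\dots,z_n$:*

*i. $G$ has unit diagonal, and $0\preceq G\preceq(m+2)I$.*

*ii. $\|G-I\|_F\le2(m+1)\sqrt N$.*

*iii. If $\beta\le p+1$ and $g\in\mathcal H(\beta,|S|)$, then $g^\top Gg\le C(n2^{-2J\beta}+\sqrt N)$.*

Let $\mathbf Y$ be the vector of labels. By part *i*,
$$E[\mathbf Y^\top G\mathbf Y]=nE(Y-f_S)^2+E[f_S^\top Gf_S].$$
The last term is never negative, so no set looks better in expectation than it is. By part *iii*, the term is small when $f_S$ is smooth. Selection therefore needs smoothness only for the one set with which we compete.

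### 2.2 Differentially Private Selection

One record can change a least squares fit drastically, so $\mathbf Y^\top G\mathbf Y$ can have large sensitivity. We control this by comparison with a constrained fit. For a leaf $Q$, let
$$R_Q=\min_P\sum_{i\in Q}(Y_i-P(z_i))^2$$
be the minimum over all polynomials. Let $\bar R_Q$ be the same minimum over polynomials whose coefficients, in the expansion about the center of $Q$, lie in $[-1,1]$.

Let $\mathcal F$ be a nonempty public family of pairs $(S,J)$ as in Section 2.1, and let $\eta\in(0,1/2)$. Put
$$t=\ln\frac{10|\mathcal F|}{\eta},\qquad\tau=4m\ln\frac{20mn}{\eta},\qquad\Gamma=2\tau+2^{k+1}(m+1)^2(2+\log_2n).$$
The score of a pair is
$$V(S,J)=\sum_{Q\text{ leaf}}\max\{R_Q,\bar R_Q-\tau\}+\sum_Q\sum_{u\in U_Q}\langle u,\mathbf Y\rangle^2+C_0\sqrt{Nt}, \tag{3}$$
where $C_0$ is the constant in (7) below, which depends only on $m$.

**Lemma 2.** *The values of $V(S,J)$ on neighboring data sets differ by at most $\Gamma$.*

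**Algorithm 2.** Draw $(\hat S,\hat J)\in\mathcal F$ with probability proportional to $\exp(-\epsilon V(\hat S,\hat J)/(2\Gamma))$, and return $\hat S$. The non-private version, written $\epsilon=\infty$, minimizes $V$.

For fixed $k$ and $p$, this takes $|\mathcal F|\cdot\mathrm{poly}(n)$ operations on real numbers.

**Theorem 1.** *Algorithm 2 is $\epsilon$-differentially private. Fix any distribution of records, any $(T,J)\in\mathcal F$, any $\beta\le p+1$ and any $g\in\mathcal H(\beta,|T|)$. With $N=2^{J|T|}$, we have with probability at least $1-\eta$ that*
$$\Delta(\hat S)\le C\Big(E(f-g(X_T))^2+2^{-2J\beta}+\frac{\sqrt{Nt}+t}{n}+\frac{t\ln(n/\eta)}{n\epsilon}\Big). \tag{4}$$

The theorem does not require $f$ to be exactly sparse or smooth. Its gain over estimation is that $\sqrt{Nt}/n$ replaces the usual $N/n$.

### 2.3 Choosing the Parameters

**Choosing the Bandwidth.** Balancing the second and third terms of (4), subject to $N\le n$, gives the rate.

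**Corollary 1.** *For every $k$, $\beta$ and $\epsilon\in(0,1]$, an instance of Algorithm 2 achieves on $\mathcal P(\beta,k)$ the loss*
$$C\Big(n^{-2\beta/k}+\Big(\frac{\sqrt L}{n}\Big)^{4\beta/(4\beta+k)}+\frac{L\ln n}{n\epsilon}\Big). \tag{5}$$
*Without privacy, the last term can be replaced by $L/n$.*

In particular, suppose that every set of at most $k$ predictors other than $T$ has loss larger than (5). Then the algorithm returns exactly $T$ with probability at least $3/4$.

**Choosing $k$ and $\beta$.** Only upper bounds on these parameters are needed.

**Corollary 2.** *Let $\eta=1/4$ and $\epsilon\in(0,1]$, and let $\mathcal F$ contain all pairs with $1\le|S|\le k$ and $2^{J|S|}\le n$. For every $k'\in[k]$ and $\beta\le p+1$, Algorithm 2 achieves on $\mathcal P(\beta,k')$ the loss (5), with $k'$ in place of $k$ and $\ln(d\ln n)$ in place of $L$.*

**Dividing the Budget.** For fixed $d$, a selection budget of order $n^{-k/(2\beta+k)}\ln n$ already makes (5) of order at most $n^{-2\beta/(2\beta+k)}$. No predictor improves on that order in the worst case [21]. By this measure, the projection needs only a polynomially vanishing share of a fixed privacy budget.

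## 3 Lower Bounds

### 3.1 Setup

Fix an integer $H$ with $1\le H\le\log_2(d-k+1)$. Predictors $1,\dots,k-1$ are called *common*. Another $2^H$ predictors $X_v$, indexed by $v\in\{0,1\}^H$, are *candidates*. Any remaining predictors are zero. For a hidden $s\in\{0,1\}^H$, the relevant set $T_s$ consists of the common predictors and the candidate $X_s$.

A *latent record* is a triple $(z,a,y)\in[0,1/4]^k\times\{\pm1\}^2$. Given a *type* $(l,\sigma)\in[H]\times\{0,1\}$, it produces the record
$$Y=y,\qquad X_j=z_j\ \ (j<k),\qquad X_v=z_k+\tfrac12\mathbf 1\{v_l=\sigma,\ a=1\}.$$
Thus a candidate reveals $a$ exactly when $v_l=\sigma$. The type is *active* if $\sigma=s_l$.

Let $c_0\le1/k$ be a small positive constant. Fix a smooth function $\phi$ that equals 1 on $[-1/4,1/4]^k$ and has support inside $(-1/2,1/2)^k$. A *bump of width* $\omega\le1$ is a function $\theta\omega^\beta\phi((z-z_0)/\omega)$ with $|\theta|\le c_0$.

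Cut $[0,1/4]^k$ into $N$ cubic *cells* of side $h=N^{-1/k}/4$, where $N$ now denotes any $k$th power of a positive integer. The *core* of a cell is the concentric cube of side $h/2$. Put $A=c_0(h/2)^\beta$. Each cell carries a finite measure on latent records with $z$ in its core. The measure is of one of two kinds.

- It is *plain* if $E[y\mid z,a]$ is a finite sum of bumps in $z$ with disjoint supports inside the cell. The zero measure counts as plain.
- It is a *signal* if $z$ is uniform on the core, $a$ is an independent fair sign, and $E[y\mid z,a]=\kappa Aa$ for a fixed sign $\kappa$.

Each cell has a type, which is given to all its records. Signal cells must have active types. We also allow the records of a signal cell to draw their types independently and uniformly from the active types.

Finally, add a *background* measure of mass $100n$. Under it, the common predictors are independent fair bits, all candidates equal 1, and $Y\in\{\pm1\}$ has conditional mean $c_0\sum_{j<k}X_j$. Let $\Lambda$ be the resulting total measure on records, and $|\Lambda|$ its mass. Let $M_l$ be the total signal mass of type $(l,s_l)$.

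**Lemma 3.** *If $c_0$ is small enough, then $\Lambda/|\Lambda|\in\mathcal P(\beta,k)$. For $|S|\le k$, let $\hat s$ be the index of the candidate in $S$ if there is exactly one, and let $\hat s=0$ otherwise. Then*
$$|\Lambda|\,\Delta(S)\ge\min\Big\{25c_0^2n,\ A^2\sum_{l:\,\hat s_l\ne s_l}M_l\Big\}.$$

### 3.2 Results

A signal cell needs $a$ for prediction, and a plain cell does not. The next lemma shows that signal cells can nevertheless be hidden among plain ones. Write $\mathrm{Pois}(\lambda)$ for the law of the Poisson process with intensity measure $\lambda$.

**Lemma 4.** *Let $k\ge4\beta$, let $r\ge2$ be an integer, and put $\rho=1/(96e\,4^\beta r^2)$. For each cell there are probability distributions $\mu_0$ and $\mu_1$ on measures with the following properties.*

*i. A draw from $\mu_0$ is plain. A draw from $\mu_1$ is a signal of mass $\rho$ with probability at least $1/2$, and is plain otherwise.*

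*ii. Under both distributions the expected mass is at most 3.*

*iii. The mixtures $\int\mathrm{Pois}(\lambda)\,d\mu_0$ and $\int\mathrm{Pois}(\lambda)\,d\mu_1$ have total variation distance at most $2/r!$.*

**Theorem 2.** *Let $\epsilon\in(0,1]$ and $0\le\delta\le\epsilon$. If an $(\epsilon,\delta)$-differentially private algorithm achieves loss $\alpha$ on $\mathcal P(\beta,k)$, then*
$$\alpha\ge c\min\Big\{1,\ \frac{n^{-2\beta/k}}{\ln^2n}+\Big(\frac{\sqrt L}{n}\Big)^{4\beta/(4\beta+k)}+\frac{L}{n\epsilon}\Big\}. \tag{6}$$
*Without a privacy requirement, (6) holds with $\epsilon=1$. Both statements already hold for binary labels.*

Since $\Delta\le1$ always, Corollary 1 and Theorem 2 determine the minimax loss within a factor $O(\ln^2n)$. When $k\le4\beta$, the first term is dominated by the second. In that range the non-private bounds match up to constants, and the private bounds match within $O(\ln n)$.

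## 4 Discussion

For fixed sparsity and smoothness, finding predictors that preserve a conditional mean is polynomially easier than estimating it, with no assumption on the design. Privacy adds $L/(n\epsilon)$ to the loss, up to a factor $\ln n$. Relaxing to $(\epsilon,\delta)$-privacy with $\delta\le\epsilon$ can save at most logarithmic factors.

The results have several limitations. The factor $\ln^2n$ in the first term and the factor $\ln n$ in the privacy term remain open. Our constants grow exponentially with $k$, and the algorithm enumerates all $k$-sets. The lower bound for $k>4\beta$ uses designs with atoms, so a faster rate may be possible when the design density is bounded above and below.

The loss (1) measures the information that a projection retains. It does not certify that $f_{\hat S}$ is smooth. A guarantee for a model fitted afterwards needs an additional condition, such as the gap condition after Corollary 1. We have not evaluated the algorithm experimentally.

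## References

1. Acharya, J., Sun, Z., Zhang, H.: Differentially private Assouad, Fano, and Le Cam. In: ALT (2021)
2. Asiaee, A., Yan, C., Abrams, Z.B., Malin, B.A.: PRISM: Differentially private synthetic data with structure-aware budget allocation for prediction. arXiv:2602.10228 (2026)
3. Azadkia, M., Chatterjee, S.: A simple measure of conditional dependence. Ann. Statist. 49(6) (2021)
4. Beretta, L., Harms, N., Koch, C.: Feature selection and junta testing are statistically equivalent. In: SODA (2026)
5. Cai, T.T., Levine, M., Wang, L.: Variance function estimation in multivariate nonparametric regression with fixed design. J. Multivariate Anal. 100(1) (2009)
6. Comminges, L., Dalalyan, A.S.: Tight conditions for consistency of variable selection in the context of high dimensionality. Ann. Statist. 40(5) (2012)
7. Devroye, L., Györfi, L., Lugosi, G., Walk, H.: A nearest neighbor estimate of the residual variance. Electron. J. Stat. 12(1) (2018)
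8. Dwork, C., Roth, A.: The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci. 9(3–4) (2014)
9. Gu, J., Cai, T.T.: Learning sparse support under differential privacy: Adaptive algorithms and minimax limits. arXiv:2610.05867 (2026)
10. Ingster, Y.I., Suslina, I.A.: Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer (2003)
11. Kline, P., Saggio, R., Sølvsten, M.: Leave-out estimation of variance components. Econometrica 88(5) (2020)
12. Lei, J.: Differentially private M-estimators. In: NIPS (2011)
13. Liitiäinen, E., Corona, F., Lendasse, A.: On nonparametric residual variance estimation. Neural Process. Lett. 28(3) (2008)
14. Litterer, C., Lyons, T.: High order recombination and an application to cubature on Wiener space. Ann. Appl. Probab. 22(4) (2012)
15. Lundborg, A.R., Kim, I., Shah, R.D., Samworth, R.J.: The projected covariance measure for assumption-lean variable significance testing. Ann. Statist. 52(6) (2024)
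16. McSherry, F., Talwar, K.: Mechanism design via differential privacy. In: FOCS (2007)
17. Robins, J., Li, L., Tchetgen, E., van der Vaart, A.: Higher order influence functions and minimax estimation of nonlinear functionals. In: Probability and Statistics: Essays in Honor of David A. Freedman. IMS (2008)
18. Rudelson, M., Vershynin, R.: Hanson–Wright inequality and sub-gaussian concentration. Electron. Commun. Probab. 18 (2013)
19. Shah, R.D., Peters, J.: The hardness of conditional independence testing and the generalised covariance measure. Ann. Statist. 48(3) (2020)
20. Shen, Y., Gao, C., Witten, D., Han, F.: Optimal estimation of variance in nonparametric regression with random design. Ann. Statist. 48(6) (2020)
21. Stone, C.J.: Optimal global rates of convergence for nonparametric regression. Ann. Statist. 10(4) (1982)
22. Su, D., Cao, J., Li, N.: Differentially private projected histograms of multi-attribute data for classification. arXiv:1504.05997 (2015)
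23. Vinterbo, S.A.: Differentially private projected histograms: Construction and use for prediction. In: ECML PKDD, LNCS 7524, pp. 19–34 (2012)
24. Wu, Y., Yang, P.: Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist. 47(2) (2019)
25. Yang, Y., Tokdar, S.T.: Minimax-optimal nonparametric regression in high dimensions. Ann. Statist. 43(2) (2015)

## A Proofs

**Proof of Lemma 1.** Write $M=\sum_uuu^\top$ for the double sum in (2). Algorithm 1 uses up all weights, so $M_{ii}=\Pi_{ii}$ and $G_{ii}=1$. Each $u$ has at most $m+1$ nonzero entries. By the Cauchy–Schwarz inequality,
$$x^\top Mx\le(m+1)\sum_u\sum_iu_i^2x_i^2\le(m+1)\|x\|^2 .$$
Together with $0\preceq I-\Pi\preceq I$, this proves *i*.

Next, $\operatorname{tr}M=\operatorname{tr}\Pi\le mN$. Hence $\|\Pi\|_F^2\le mN$ and $\|M\|_F^2\le\|M\|\operatorname{tr}M\le(m+1)mN$, which gives *ii*.

A leaf starts with total weight at most $m$. Any other cube receives at most $m$ positive weights from each child, and each weight is at most 1. Therefore every cube satisfies
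$$\sum_{u\in U_Q}\|u\|^2\le2^km. \tag{$*$}$$
For a cube $Q$ of level $j$, let $P_Q$ be the Taylor polynomial of $g$ of degree $\lceil\beta\rceil-1\le p$ at its center. Then $|g-P_Q|\le C2^{-j\beta}$ on $Q$. For a vector $u\in U_Q$ created in step 2,
$$\langle u,g\rangle^2=\langle u,g-P_Q\rangle^2\le C\|u\|^22^{-2j\beta}.$$
The same final bound holds with $j=0$ for the vectors of step 3, since $|g|\le1$. On each leaf, $I-\Pi_Q$ annihilates $P_Q$, so $g^\top(I-\Pi)g\le Cn2^{-2J\beta}$. Using $(*)$,
$$g^\top Gg\le Cn2^{-2J\beta}+C\sum_{j=0}^J2^{j(|S|-2\beta)}.$$
If $|S|>2\beta$, the sum is at most $CN2^{-2J\beta}\le Cn2^{-2J\beta}$. Otherwise it is at most $J+1\le2\sqrt N$. This proves *iii*. □

**Proof of Lemma 2.** The contribution of a cube to (3) is determined by the records in that cube and their indices. Replacing one record therefore affects at most $2(J+1)$ cubes, of which at most two are leaves.

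By $(*)$ and $|Y_i|\le1$, the sum $\sum_{u\in U_Q}\langle u,\mathbf Y\rangle^2$ always lies in $[0,2^km(m+1)]$.

A polynomial allowed in $\bar R_Q$ is bounded by $m$ on $Q$. So inserting, deleting or replacing one record changes $\bar R_Q$ by at most $(m+1)^2$. Since $R_Q\le\bar R_Q$, the leaf term in (3) lies in $[\bar R_Q-\tau,\bar R_Q]$. It thus changes by at most $(m+1)^2+\tau$. Adding these bounds and using $J\le\log_2n$ gives the claim. □

**Proof of Theorem 1.** By Lemma 2, Algorithm 2 is the exponential mechanism [16] for a score of sensitivity $\Gamma$. It is therefore $\epsilon$-differentially private. Its chosen score exceeds the minimum by more than $2\Gamma t/\epsilon$ with probability at most $|\mathcal F|e^{-t}=\eta/10$.

*A lower bound for every score.* Fix a pair in $\mathcal F$ with set $S$, and put $\xi=\mathbf Y-f_S$. Then
$$\mathbf Y^\top G\mathbf Y=\|\xi\|^2+\xi^\top(G-I)\xi+2\xi^\top Gf_S+f_S^\top Gf_S .$$
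Condition on the projections of all records onto $S$. This fixes $G$ and $f_S$. The $\xi_i$ are then independent and centered, and each lies in an interval of length 2.

For such variables and a matrix $B$ with zero diagonal, the Hanson–Wright inequality [18] bounds $|\xi^\top B\xi|$ by an absolute constant times $\|B\|_F\sqrt t+\|B\|t$, except with probability $2e^{-t}$. By Lemma 1, this gives
$$|\xi^\top(G-I)\xi|\le C_0(\sqrt{Nt}+t). \tag{7}$$
Lemma 1 also gives $\|Gf_S\|^2\le(m+2)f_S^\top Gf_S$. By Hoeffding's inequality, except with probability $2e^{-t}$,
$$2|\xi^\top Gf_S|\le2\sqrt{2t}\,\|Gf_S\|\le f_S^\top Gf_S+2(m+2)t. \tag{8}$$

Now remove the conditioning, and let $E_0=\|\mathbf Y-f\|^2$. The difference $\|\xi\|^2-E_0$ is a sum of $n$ independent copies of $(f-f_S)(2Y-f-f_S)$. This variable is bounded, has mean $\Delta(S)$, and has second moment at most $16\Delta(S)$. By Bernstein's inequality, except with probability $2e^{-t}$,
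$$\big|\|\xi\|^2-E_0-n\Delta(S)\big|\le\tfrac12n\Delta(S)+Ct. \tag{9}$$

Inequalities (7)–(9) hold for all pairs in $\mathcal F$ except with probability $6\eta/10$. Since $\sum_QR_Q=\mathbf Y^\top(I-\Pi)\mathbf Y$, every score is at least $\mathbf Y^\top G\mathbf Y+C_0\sqrt{Nt}$. On this event, therefore,
$$V(\hat S,\hat J)\ge E_0+\tfrac12n\Delta(\hat S)-Ct. \tag{10}$$

*An upper bound for the score of $(T,J)$.* Let $G$ and $\xi$ now refer to this pair. Put
$$a_0=E(f-g(X_T))^2=\Delta(T)+E(f_T-g(X_T))^2 .$$
Bernstein's inequality gives $\|f_T-g\|^2\le2na_0+Ct$, except with probability $e^{-t}\le\eta/10$.

For a leaf $Q$, the quantity $\|\Pi_Q\xi\|^2$ is a sum of at most $m$ squared inner products of $\xi$ with unit vectors. Conditionally on the projections onto $T$, Hoeffding's inequality gives
$$P(2\|\Pi_Q\xi\|^2>\tau)\le2me^{-\tau/(4m)}.$$
Thus $2\|\Pi_Q\xi\|^2\le\tau$ for all leaves, except with probability $\eta/10$.

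The Taylor polynomial $P_Q$ of $g$ is allowed in $\bar R_Q$. Restricting all vectors to $Q$, we get
$$\bar R_Q\le\|\mathbf Y-P_Q\|^2=R_Q+\|\Pi_Q(\mathbf Y-P_Q)\|^2\le R_Q+\tau+2\|f_T-P_Q\|^2 .$$
Summing over the leaves,
$$V(T,J)\le\mathbf Y^\top G\mathbf Y+C_0\sqrt{Nt}+4\|f_T-g\|^2+Cn2^{-2J\beta}.$$
Moreover, $f_T^\top Gf_T\le2g^\top Gg+2(m+2)\|f_T-g\|^2$. Combining these bounds with (7)–(9) and Lemma 1 *iii* yields
$$V(T,J)\le E_0+C\big(na_0+n2^{-2J\beta}+\sqrt{Nt}+t\big). \tag{11}$$

Finally, $V(\hat S,\hat J)\le V(T,J)+2\Gamma t/\epsilon$ and $\Gamma\le C\ln(n/\eta)$. With (10) and (11), this gives (4). The failure probabilities total at most $9\eta/10$. □

**Proof of Corollaries 1 and 2.** For Corollary 1, take $p=\lceil\beta\rceil-1$ and $\eta=1/4$. Put $N_*=(n/\sqrt L)^{2k/(4\beta+k)}$, so that
$$N_*^{-2\beta/k}=\frac{\sqrt{N_*L}}{n}=\Big(\frac{\sqrt L}{n}\Big)^{4\beta/(4\beta+k)}. \tag{12}$$
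Let $J$ be largest with $N=2^{Jk}\le\max\{1,\min\{n,N_*\}\}$. Let $\mathcal F$ pair this $J$ with every $k$-set. Then $t\le CL$ and $N\le1+N_*$, and
$$2^{-2J\beta}\le C\big(n^{-2\beta/k}+N_*^{-2\beta/k}\big).$$
Apply Theorem 1 with $f=g(X_T)$.

For Corollary 2, we have $|\mathcal F|\le kd^k(1+\log_2n)$, so $t\le C\ln(d\ln n)$. The family contains the pair obtained by making the same choice of $J$ for $k'$ and $\ln(d\ln n)$. Apply Theorem 1 to that pair. □

**Proof of Lemma 3.** A record is a background record exactly when its candidates equal 1. For any other record, $X$ determines $z$, since $z_k=\min_vX_v$. It also determines $a$, since $a=1$ exactly when the candidates are not all equal. Hence $f=E[y\mid z,a]$ on these records.

We construct $g$ with $f=g(X_{T_s})$. Start with $c_0\psi(x_k)\sum_{j<k}x_j$, where $\psi$ is a fixed smooth function that vanishes on $[0,3/4]$ and has $\psi(1)=1$. For each plain cell, add its bumps and their translates by $1/2$ in the last coordinate. For each signal cell, add the bump of width $h$ that equals $-\kappa A$ on the core, together with the negative of its translate. Signal cells are active, so $f=g(X_{T_s})$ in all cases.

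By scaling, each bump satisfies the bounds defining $\mathcal H(\beta,k)$ with $Cc_0$ in place of 1. The supports are disjoint, so at most two bumps enter a comparison of two points. Thus $g\in\mathcal H(\beta,k)$ for small $c_0$.

The loss $\Delta(S)$ is the minimum of $E(f-F(X_S))^2$ over all functions $F$. It is bounded below by minimizing separately on the background and on each combination of cell and type.

If $S$ omits a common predictor, then $f$ has conditional variance at least $c_0^2/4$ on the background. This contributes at least $25c_0^2n/|\Lambda|$.

Otherwise $S$ contains at most one candidate. If $\hat s_l\ne s_l$, then $X_S$ is a function of $z$ on records of type $(l,s_l)$. On the signal records of this type, $f=\kappa Aa$ has conditional variance $A^2$ given $z$. These records contribute at least $A^2M_l/|\Lambda|$. □

**Proof of Lemma 4.** We approximate the Poisson process of a signal by a *signed* mixture of Poisson processes of plain measures, and then move the negative part to the other side.

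For signed measures, $\|\cdot\|$ denotes the total variation norm, so a probability measure has norm 1. For signed measures on point configurations, $*$ denotes convolution under superposition. We have $\|F*F'\|\le\|F\|\|F'\|$ and $\mathrm{Pois}(\lambda)*\mathrm{Pois}(\lambda')=\mathrm{Pois}(\lambda+\lambda')$.

*Step 1: one point.* Markov's polynomial inequality states that $|P'(0)|\le2r^2\max_{[0,1]}|P|$ for every univariate polynomial $P$ of degree at most $r$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,1]$ with $\|\nu\|\le2r^2$ and
$$\int w^j\,d\nu(w)=\mathbf 1\{j=1\}\qquad(0\le j\le r).$$
For a probability distribution $q$, let $O(q)$ be the law of the configuration consisting of one draw from $q$. Define
$$\tilde O(q)=\int\mathrm{Pois}(wq)\,e^w\,d\nu(w)=\sum_{j\ge0}\frac{O(q)^{*j}}{j!}\int w^j\,d\nu(w).$$
The mixing measure $e^w\,d\nu$ has norm at most $6r^2$, and $\|\tilde O(q)-O(q)\|\le2r^2/r!$.

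*Step 2: several points.* Let $q(z,a,\theta)$ be the distribution of a latent record with fixed $(z,a)$ and label mean $\theta Aa$. Fix distinct points $z_1,\dots,z_K$ in the core and signs $a_1,\dots,a_K$. Let $D_i\le1$ be the sup-norm distance from $z_i$ to its nearest neighbor, divided by $h/2$. If $K=1$, set $D_1=1$. Put $\theta_i=D_i^\beta$ and $B_i=12r^2/\theta_i$.

Since $q(z,a,\theta)$ is affine in $\theta$,
$$F_i:=O(q(z_i,a_i,1))=\frac1{\theta_i}O(q(z_i,a_i,\theta_i))-\Big(\frac1{\theta_i}-1\Big)O(q(z_i,a_i,0)).$$
Let $\tilde F_i$ be the right-hand side with $\tilde O$ in place of $O$. It is a signed mixture of Poisson laws whose mixing measure has norm at most $B_i$. Also $\|F_i\|=1\le B_i$ and $\|\tilde F_i-F_i\|\le B_i/r!$. Replacing one factor at a time gives
$$\|\tilde F_1*\dots*\tilde F_K-F_1*\dots*F_K\|\le\frac K{r!}\prod_iB_i. \tag{13}$$

The convolution $\tilde F_1*\dots*\tilde F_K$ is a signed mixture, with mixing norm at most $\prod_iB_i$, of laws $\mathrm{Pois}(\lambda)$ with
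$$\lambda=\sum_iw_i\,q(z_i,a_i,\theta_i'),\qquad w_i\in[0,1],\quad\theta_i'\in\{0,\theta_i\}.$$
Every such $\lambda$ has mass at most $K$, and we claim that it is plain. Place at $z_i$ a bump of width $hD_i/2$ with value $\theta_i'Aa_i$ at its center. This value is allowed because $A\theta_i=c_0(hD_i/2)^\beta$. The support lies in the open ball about $z_i$ of radius $hD_i/4$. These balls are disjoint and lie inside the cell, which proves the claim.

*Step 3: close points are affordable.* Rescale the core to the unit cube, and let the $z_i$ be independent and uniform. For fixed $z$ and uniform $z'$, we have $P(\|z-z'\|_\infty\le x)\le(2x)^k$. Therefore
$$E\|z-z'\|_\infty^{-2\beta}\le\frac{4^\beta}{1-2\beta/k}\le2\cdot4^\beta. \tag{14}$$
Almost surely all pairwise distances are distinct. The undirected nearest neighbor graph is then a forest, because the longest edge of a cycle cannot join either endpoint to its nearest neighbor. Each edge accounts for at most two of the $D_i$, and all distances are at most 1. Hence
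$$\prod_i\theta_i^{-1}\le\prod_{\text{edges }\{i,j\}}\|z_i-z_j\|_\infty^{-2\beta}.$$
For a fixed forest, integrate out one leaf at a time using (14). The expectation of the right-hand side is at most $(2\cdot4^\beta)^K$. There are at most $K^K$ nearest neighbor graphs, so
$$E\prod_iB_i\le(24\cdot4^\beta r^2K)^K .$$
Now let $K$ be Poisson with mean $\rho$. Using $j^j\le e^jj!$ and the choice of $\rho$,
$$E\Big[(1+K)\prod_{i\le K}B_i\Big]\le\sum_{j\ge0}(1+j)(24e\,4^\beta r^2\rho)^j=\sum_{j\ge0}(1+j)4^{-j}<2. \tag{15}$$

*Step 4: two probability distributions.* Let $\lambda_*$ be the signal of mass $\rho$ with $\kappa=1$. With $K$ and the $z_i$ as in Step 3, and independent fair signs $a_i$,
$$\mathrm{Pois}(\lambda_*)=E[F_1*\dots*F_K].$$
Here the empty convolution is $\mathrm{Pois}(0)$. Average the mixing measures of Step 2 in the same way. By (13) and (15), this gives a signed measure $\Sigma$ on plain measures with
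$$\|\Sigma\|\le2,\qquad\int|\lambda|\,d|\Sigma|\le2,\qquad\Big\|\int\mathrm{Pois}(\lambda)\,d\Sigma-\mathrm{Pois}(\lambda_*)\Big\|\le\frac2{r!}.$$
The last bound shows that the total signed mass of $\Sigma$ is within $2/r!$ of 1. Adjust the weight that $\Sigma$ gives to the zero measure so that this mass is exactly 1. The three bounds become $3$, $2$ and $4/r!$.

Let $\Sigma=\Sigma_+-\Sigma_-$ be the Jordan decomposition. Then $Z=\|\Sigma_+\|=1+\|\Sigma_-\|$ lies in $[1,2]$. Define $\mu_0=\Sigma_+/Z$. Define $\mu_1$ to be $\Sigma_-/Z$ plus an atom of weight $1/Z$ at $\lambda_*$. Properties *i* and *ii* follow directly. The two Poisson mixtures differ in norm by at most $4/r!$, which gives *iii*. □

**Proof of Theorem 2.** We use three instances of Section 3.1. In each, $s$ is uniform and the measures of the cells are independent given $s$. Their expected total mass is at most $n$.

Draw a Poisson process with intensity $\Lambda$, order its points at random, and run the algorithm on the first $n$. If there are fewer than $n$ points, output the empty set. Given $\Lambda$ and the presence of at least $n$ points, the input consists of $n$ independent records from $\Lambda/|\Lambda|$. By Lemma 3,
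$$P\big(\Delta(\hat S)>\alpha\text{ and there are at least }n\text{ points}\big)\le1/4. \tag{16}$$

Suppose that an instance has the following two properties.

- Flipping any one bit of $s$ changes the law of the output by at most $1/10$ in total variation distance.
- With probability at least $0.9$, we have $M_l\ge M_*$ for all $l$.

By the first property, each bit of $\hat s$ is wrong with probability at least $0.45$. Hence at least $H/20$ bits are wrong with probability at least $0.4/0.95>0.42$. By Chebyshev's inequality, the background supplies $n$ points except with probability $0.011$. By Markov's inequality, $|\Lambda|\le200n$ except with probability $0.01$. These events and the event in the second property hold together with probability greater than $0.29$. Lemma 3 and (16) then give
$$\alpha\ge c\min\{1,\ A^2HM_*/n\}. \tag{17}$$

*The third term.* Take $H=\lfloor\log_2(d-k+1)\rfloor$, so that $cL\le H\le CL$. Use a single cell, so that $A$ is a constant. Give it a signal of mass $\rho=\min\{n,H/(30\epsilon)\}$, whose records draw their types uniformly from the active types. Then $M_*=\rho/H$.

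Couple the processes for two values of $s$ that differ in bit $l$. Use the same background, latent records, first type coordinates and ordering. Only records with first type coordinate $l$ can differ, and their expected number is $\rho/H$.

Replacing one record changes the output law by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation distance. The total change is thus at most $3\epsilon\rho/H\le1/10$. For an arbitrary algorithm, the bound $3\epsilon$ holds trivially with $\epsilon=1$. By (17),
$$\alpha\ge c\min\{1,L/(n\epsilon)\}. \tag{18}$$

*The second term.* Keep this $H$, and let $N_*$ be as in (12). If $N_*<2H$, then (12) is at most $CL/n$, and (18) suffices. Otherwise take $N=\lceil N_*^{1/k}\rceil^k$, so that $N_*\le N\le2^kN_*$.

Assign $K=\lfloor N/(2H)\rfloor\ge N/(4H)$ cells to each type, and give the remaining cells the zero measure. Every assigned cell has mass $\rho=c_1n/N$, where $c_1\le1$ is a small constant. An active cell carries a signal with an independent fair sign $\kappa$. An inactive cell carries the plain measure $\lambda_0$ under which $z$ is uniform on the core and $a,y$ are independent fair signs.

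A signal has density $1+\kappa Aay$ with respect to $\lambda_0$. Under $\mathrm{Pois}(\lambda_0)$, the product of the likelihood ratios for signs $\kappa$ and $\kappa'$ therefore has expectation $\exp(\kappa\kappa'\rho A^2)$. The $\chi^2$ divergence of $K$ active cells from $K$ inactive cells is consequently
$$\cosh(\rho A^2)^K-1\le\exp(K\rho^2A^4/2)-1 .$$
Since $A\le N^{-\beta/k}$ and $N\ge N_*$,
$$K\rho^2A^4\le\frac{c_1^2n^2}{2H}N_*^{-(4\beta+k)/k}=\frac{c_1^2L}{2H}.$$
Flipping a bit deactivates $K$ cells and activates $K$ others. For small $c_1$, each of these two changes has total variation distance at most $1/20$. With $M_*=K\rho\ge c_1n/(4H)$, inequality (17) gives $\alpha\ge cA^2\ge cN_*^{-2\beta/k}$. By (12), this is the second term.

*The first term.* If $k\le4\beta$, the first term is at most a constant times the second. If $n$ is bounded by a constant, (18) suffices. So assume that $k>4\beta$ and that $n$ is large.

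Take $H=1$ and $N=\lfloor(n/3)^{1/k}\rfloor^k$. Let $r$ be the smallest integer with $r!\ge20n$, so that $r\le C\ln n$. Assign $\lfloor N/2\rfloor$ cells to each of the two types, and give any remaining cell the zero measure. Draw the measures of active cells from $\mu_1$ and those of inactive cells from $\mu_0$, as given by Lemma 4.

The expected total mass of the cells is at most $3N\le n$. Flipping $s$ exchanges $\mu_0$ and $\mu_1$ in every assigned cell. This changes the law of the process by at most $2N/r!\le1/10$.

Each active cell is independently a signal with probability at least $1/2$. For large $n$, at least $N/5$ cells are signals with probability at least $0.9$. We may therefore take $M_*=N\rho/5\ge cn/\ln^2n$, with $\rho$ as in Lemma 4. Since $A^2\ge cn^{-2\beta/k}$, inequality (17) gives
$$\alpha\ge c\,\frac{n^{-2\beta/k}}{\ln^2n}.$$

The largest of the three bounds is at least a constant times the right-hand side of (6). □
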